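# Orthogonal Machine Learning without a Known Orthogonal Moment

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-th order orthogonal moment yields $\sqrt n$-consistent, asymptotically normal estimates when the nuisance functions are estimated at rate $o(n^{-1/(2k+2)})$. To use this result one must know such a moment, and its form generally depends on unknown conditional distributions. We give conditions under which it is enough that the moment exists. We start from a possibly infinite library of non-orthogonal moments whose expected nuisance derivatives are unknown smooth functions of a finite-dimensional index. From the same inaccurate first stage we learn an orthogonal combination, with no loss in the rate requirement and with nearly the smallest variance of any such combination. In partially linear regression, this extends higher-order robustness from independent treatment noise to unknown families of treatment distributions. For many heteroscedastic treatments, every polynomial first-stage rate then suffices. Lower bounds show that the exponent is sharp and that our condition on the spread of the index cannot be dropped.

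## 1 Introduction

Causal effects must often be estimated in the presence of so many confounders that their influence can be learned only slowly. Our running example is a retailer who wants to know how price affects demand. The baseline price is a complicated function of market conditions, and customers receive random *percentage* discounts from it. The unexplained part of the price is then far from Gaussian, and its distribution changes with the confounders.

Double machine learning (Chernozhukov et al., 2018) gives $\sqrt n$-asymptotically normal estimates when the nuisance functions are learned at rate $o(n^{-1/4})$. The main theorem of Mackey, Syrgkanis and Zadik (2018), henceforth MSZ, relaxes this to $o(n^{-1/(2k+2)})$ for an analyst who can supply a $k$-th order orthogonal moment.

Supplying one is difficult. Consider the partially linear regression (PLR) model
$$Y=\theta_0T+f_0(X)+\epsilon,\quad \mathbb E[\epsilon\mid X,T]=0,\qquad T=g_0(X)+\eta,\quad \mathbb E[\eta\mid X]=0. \tag{1}$$
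Higher-order orthogonal moments here involve the conditional law of $\eta$. MSZ (Theorem 9) treat its moments as additional nuisances, but two mixed second derivatives then fail to vanish. If all functions of $X$ are equally hard to learn, their requirement returns to $o(n^{-1/4})$.

Later work resolves this in special settings. Closest to ours, Jin, Mackey and Syrgkanis (2025) reach arbitrary order when $\eta$ is non-Gaussian and *independent* of $X$. Their gains for heteroscedastic noise rely on estimating the variance function faster than the mean. Bonhomme, Jochmans and Weidner (2024, 2026), extending Waterman and Lindsay (1996), construct orthogonal moments from a *known* likelihood. Bonhomme, Jochmans, Newey and Weidner (2026) dispense with the likelihood by using several independent observations that share a finite-dimensional nuisance parameter. In another direction, Gu et al. (2026) and Gu (2026) reduce bias by reusing the learner's function class.

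We replace the hypothesis of MSZ that the expected nuisance derivatives vanish. In our theorem they are unknown smooth functions of an index $\pi_0(X)$, and some unknown combination of the available moments is orthogonal. The index is itself a nuisance, estimated no better than the others. Theorem 1 obtains asymptotic normality under the same rate $o(n^{-1/(2k+2)})$. It uses only out-of-fold predictions and assumes no smoothness or sparsity in $X$.

In the PLR model, with a smooth but unknown treatment family and a well-spread index, the following first-stage rates suffice.

| Conditional law of the treatment | Sufficient rate |
|---|---|
| One-parameter family that is not a natural exponential family | $o(n^{-1/6})$ |
| Location–scale noise that is neither Gaussian nor gamma | $o(n^{-1/6})$ |
| Location–scale noise with finite support, as in our example | any polynomial rate |
| Non-degenerate one-parameter family on $L$ treatment levels | $o(n^{-1/(2L)})$ |

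Regression on an estimated index distorts the derivative functions too much for them to be plugged in. However, up to a negligible term, the distortion of a smooth function is a small fraction *of its own size*. We can therefore check that a combination of derivatives vanishes much more accurately than we can estimate any one of them.

Several ingredients are borrowed. Stratification on an estimated score comes from Rosenbaum and Rubin (1984) and Imai and van Dyk (2004). Bonvini et al. (2024) also reduce bias by regressing on estimated nuisances. Minimizing variance under approximate balance follows Javanmard and Montanari (2014) and Zubizarreta (2015). Our estimated index resembles a proxy in the sense of Miao et al. (2018). Our recursion over derivatives is related to that of Evdokimov and Zeleneev (2023), who correct for measurement error by estimating finitely many error moments. First-stage errors, unlike classical measurement errors, are arbitrary functions of $X$.

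**Notational conventions.** We write $\mathbb E_n$ for the average over $i\le n$ and $\|x\|_{n,p}=(\mathbb E_n\|x_i\|^p)^{1/p}$. Multi-index notation is standard. The norm $\|G\|_{C^s}$ is the largest supremum norm of a partial derivative of $G$ of order at most $s$. Linear maps carry the Hilbert–Schmidt norm, and $A^*$ is the adjoint of $A$. Constants do not depend on $n$.

## 2 $Z$-Estimation with a Library of Moments

We observe $n$ independent copies of $Z$, which contains the covariates $X$. The target $\theta_0\in\mathbb R^d$ and the nuisance $h_0(X)\in\mathbb R^\ell$ satisfy
$$\mathbb E[m(Z,\theta_0,h_0(X))\mid X]=0.$$
The known function $m(Z,\theta,\gamma)$ takes values in a real separable Hilbert space $\mathbb H$. We call it a *library*, since each bounded linear map $A:\mathbb H\to\mathbb R^d$ gives a vector $Am$ of $d$ valid moments. Let $J=\mathbb E[\nabla_\theta m]$ and $V=\mathbb E[m\otimes m]$, both at the true parameters. Let $D^\alpha$ denote differentiation in $\gamma$.

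*Main Question.* If some unknown combination $Am$ is orthogonal to high order, can we do as well as an analyst who knows $A$?

### 2.1 Orthogonal Combinations

Fix $w\in(0,1]^\ell$ with some entry below $1$. We will allow the $l$-th nuisance an error of $o(n^{-w_l/2})$. The monomials in these errors that need not be negligible are indexed by
$$S=\{\alpha\in\mathbb N^\ell: w\cdot\alpha<1\}.$$
Put $S'=S\setminus\{0\}$ and
$$k=\max_{\alpha\in S}|\alpha|,\qquad p_\alpha=\frac1{1-w\cdot\alpha},\qquad \bar p=\Big\lceil\max_{\alpha\in S}p_\alpha\Big\rceil,\qquad \tau=n^{-1/(2k+2)}.$$
Since $k\min_l w_l<1\le(k+1)\min_l w_l$, we have $w_l\ge 1/(k+1)$ and $\bar p\ge k+1$. The main case is *$k$-orthogonality*, where every $w_l=1/(k+1)$, $S=\{|\alpha|\le k\}$ and $\bar p=k+1$.

**Definition 1 (Orthogonal Combinations).** The set $\mathcal O$ consists of all $A$ such that $AJ=I$ and $Am$ is $S$-orthogonal in the sense of MSZ:
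$$\mathbb E[AD^\alpha m(Z,\theta_0,h_0(X))\mid X]=0\qquad\text{for all }\alpha\in S.$$

The index will be an unknown function $\pi_0(X)\in[0,1]^r$ with law $\nu$. It may be a sub-vector of $h_0(X)$. Set $s=\bar p\,r(r+1)$.

**Definition 2 (Spread).** The law $\nu$ is *$C$-spread* if, for every real $G\in C^s(\mathbb R^r)$ and $\rho\in(0,1]$, the Lipschitz constant of $G$ on the support of $\nu$ is at most
$$C\big(\rho^{-r-1}\|G\|_{L^1(\nu)}+\rho^{s-1}\|G\|_{C^s}\big).$$

Lemma 2 shows that this covers finitely supported laws and densities bounded below on a cube or on an unknown compact manifold.

### 2.2 The Estimator

Fix a number of folds $K\ge2$ and a penalty $\lambda>0$.

1. *First stage.* Split the sample into $K$ equal folds. For each fold, fit $\hat h$ and a $[0,1]^r$-valued $\hat\pi$ on the other folds. Let $\hat h_i,\hat\pi_i$ be the resulting predictions at $X_i$, and write
$$\hat m_i^\alpha(\theta)=D^\alpha m(Z_i,\theta,\hat h_i),\qquad \hat J(\theta)=\mathbb E_n\nabla_\theta m(Z_i,\theta,\hat h_i).$$

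2. *Stratification.* Divide $[0,1]^r$ into cubes of side $b=1/\lceil n^{1/(2\bar pr)}\rceil$. A stratum consists of the observations in one fold whose $\hat\pi_i$ fall in one cube. Let $\Pi$ replace each entry of a sequence $(x_i)_{i\le n}$ by its stratum mean.

3. *Second stage.* Start from a pilot $\theta^{(0)}$. For $j=1,\dots,k$, set $\theta=\theta^{(j-1)}$ and let $\hat A$ solve
$$\begin{aligned}
\text{minimize}\quad&\mathbb E_n\|A\hat m_i^0(\theta)\|^2+\lambda\|A\|^2\\
\text{subject to}\quad&A\hat J(\theta)=I,\\
&\|\Pi A\hat m^\alpha(\theta)\|_{n,p_\alpha}\le\tau_{\alpha,j}:=n^{-1/(2p_\alpha)}+\tau^j\quad(\alpha\in S').
\end{aligned}\tag{2}$$
Put $\theta^{(j)}=\theta-\hat A\,\mathbb E_n\hat m_i^0(\theta)$, taking $\hat A=0$ if (2) is infeasible.

The output is $\hat\theta=\theta^{(k)}$. The variance estimate is $\hat\Sigma=\mathbb E_n[(\hat A\hat m_i^0)(\hat A\hat m_i^0)^\top]$, computed in the last round. The rows of $\hat A$ lie in the span of the $O(n)$ vectors appearing in (2), so each round is a finite-dimensional convex program.

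## 3 Learned Orthogonality and Root-$n$ Consistency

The law of $Z$, including the dimension of $X$, may change with $n$. The objects $\mathbb H,d,\ell,r,w,K,\lambda$ are fixed.

**Assumption 1.** There are constants $C>0$ and $c\ge0$ for which the following hold.

1. ***Indexed Sensitivity.*** For each $\alpha\in S'$ there is an unknown $\Gamma_\alpha:\mathbb R^r\to\mathbb H$ with $\|\Gamma_\alpha\|_{C^s}\le C$ and
$$\mathbb E[D^\alpha m(Z,\theta_0,h_0(X))\mid X]=\Gamma_\alpha(\pi_0(X)).$$
2. ***Spread.*** The law $\nu$ is $C$-spread.
3. ***Existence.*** Some unknown $A^\circ\in\mathcal O$ has $\|A^\circ\|\le C$.
4. ***Regularity.*** The library is $C^{k+1}$ in $(\theta,\gamma)$. There is an envelope $B(Z)$ with $\mathbb E[B^{\bar p+1}\mid X]\le C$ such that, for $\|\theta-\theta_0\|\le1/C$ and $\gamma=h_0(X)+\Delta$:
   - if $\|\Delta\|\le1$, all partial derivatives of $m$ of orders $0,\dots,k+1$ have norm at most $B$;
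   - if $\|\Delta\|>1$, then $\|\nabla_\theta m\|\le B\|\Delta\|^c$ and $\|D^\alpha m\|\le B\|\Delta\|^{c/p_\alpha}$ for $\alpha\in S$.
5. ***Rate of First Stage.*** In each fold, with $\Delta=\hat h(X)-h_0(X)$ at an independent $X$,
$$\mathbb E_X\Big[\sum_l|\Delta_l|^{1/w_l}+\|\Delta\|^c\,\mathbb I\{\|\Delta\|>1\}+\|\hat\pi(X)-\pi_0(X)\|^{k+1}\Big]=o_P(n^{-1/2}).$$
6. ***Pilot.*** $\theta^{(0)}-\theta_0=o_P(\tau)$.

We call the problem *stable* if $\nu$, $J$, $V$ and the $\Gamma_\alpha$ do not depend on $n$. Our main result is proved in Appendix A.

**Theorem 1 (Main Theorem).**

(a) *Under Assumption 1, $\hat\theta-\theta_0=O_P(n^{-1/2})$.*

(b) *If the problem is also stable, then*
$$\sqrt n(\hat\theta-\theta_0)\xrightarrow{d}N(0,\Sigma)\qquad\text{and}\qquad\hat\Sigma\xrightarrow{p}\Sigma.$$
*Here $\Sigma=A_\lambda VA_\lambda^*$, where $A_\lambda$ minimizes $\operatorname{tr}(AVA^*)+\lambda\|A\|^2$ over $\mathcal O$. Moreover,*
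$$\Sigma\preceq AVA^*+\lambda AA^*\qquad\text{for every }A\in\mathcal O.$$

(c) *Suppose the problem is stable, Assumption 1 holds except for part 3, and $\mathcal O$ is empty. Then, for every $M$, the probability that the first round has a feasible point of norm at most $M$ tends to zero.*

An analyst who knew $A\in\mathcal O$ would obtain the variance $AVA^*$. By (b), a small penalty brings us arbitrarily close to the best such analyst. By (c), failure of the existence assumption is visible in the data.

The setting of the main theorem of MSZ corresponds to $\mathbb H=\mathbb R^d$, $\Gamma_\alpha=0$ and a constant index. Then $\mathcal O=\{J^{-1}\}$, our rounds are Newton steps for their estimating equation, and $\Sigma$ is the usual sandwich variance. The regularity conditions are not nested: MSZ bound unconditional fourth moments, while we bound conditional moments and use more derivatives in $\theta$.

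### 3.1 Sufficient Conditions

Under $k$-orthogonality, Assumption 1.5 holds if $\hat h$ and $\hat\pi$ converge at rate $o_P(n^{-1/(2k+2)})$ in $L^{k+1}$ and $c\le k+1$. If this rate holds in $L^{2k+2}$, the norm used by MSZ, then any $c\le 2k+2$ is allowed. The next two lemmas, proved in Appendix B, address parts 2 and 6.

**Lemma 2.** *Let $\mathcal U$ be the support of $\nu$. Suppose there are $c_0>0$ and finitely many smooth bi-Lipschitz maps $\Phi_j:[0,1]^{r_j}\to\mathcal U$, with $0\le r_j\le r$, such that*

- *$\nu$ dominates $c_0$ times the image of the uniform law under each $\Phi_j$;*
- *any two points of $\mathcal U$ within distance $c_0$ lie in the range of a common $\Phi_j$.*

*Then $\nu$ is $C$-spread for some $C$.*

**Lemma 3.** *Let parts 1, 4 and 5 of Assumption 1 hold, and fix $A_0$ with $(A_0J)^{-1}$ bounded. Every consistent root of $A_0\mathbb E_n\hat m_i^0(\theta)=0$ satisfies part 6.*

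## 4 Learned Orthogonality for Partially Linear Regression

We now apply Theorem 1, with $k$-orthogonality, to model (1). Write $q_0(X)=\mathbb E[Y\mid X]$.

Let $\mathbb F$ be the space of complex functions of $\omega\in\mathbb R$ that are square integrable against the sum of $N(0,1)$ and a unit mass at zero. We regard it as a real Hilbert space. Define $\phi(t)\in\mathbb F$ by $\phi(t)(\omega)=e^{i\omega t}$. For laws $P_v$ with means $g(v)$, put
$$\varphi_v=\int\phi(t)\,dP_v(t),\qquad\tilde\varphi_v=\int t\,\phi(t)\,dP_v(t).$$

**Definition 3 (Indexed PLR).** Model (1) is *indexed* if:

- $T\mid X\sim P_{v_0(X)}$, where $v_0(X)\in Q=[0,1]^{r_0}$ has a density bounded away from zero;
- the $P_v$ have positive, bounded variances, and $\varphi_v,\tilde\varphi_v$ extend to smooth $\mathbb F$-valued maps near $Q$;
- $\pi_0=\Phi\circ v_0$, where $\Phi$ smoothly embeds a neighborhood of $Q$ in $\mathbb R^r$ and $\Phi(Q)\subseteq[0,1]^r$;
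- $|\theta_0|$ and $\mathbb E[|\epsilon|^{k+2}+|\eta|^{k+2}\mid X]$ are bounded.

The family $(P_v)$, the dimension $r_0$, the map $\Phi$ and the law of $v_0(X)$ are fixed and *all unknown*.

Natural indices, after rescaling, are $g_0(X)$, the pair $(\mathbb E[T\mid X],\mathbb E[T^2\mid X])$, or the propensity scores of a discrete treatment. Each can be estimated by ordinary regression.

Let $\kappa(u)$ represent evaluation at $u$ in the Sobolev space $H^{s+k+r}(\mathbb R^r)$. We use one library for all families, with nuisance $h_0=(q_0,g_0,\pi_0)$:
$$m(Z,\theta,(q,g,u))=\big(Y-q-\theta(T-g)\big)\;\kappa(u)\otimes\phi(T).\tag{3}$$
The pilot is the usual residual-on-residual estimator. Whether (3) contains a useful orthogonal moment depends on the set
$$W_k=\big\{v\in Q:\ \tilde\varphi_v\notin\operatorname{span}\{\partial^\beta\varphi_v:|\beta|\le k-1\}\big\}.$$
This span is the Fourier transform of the Bhattacharyya space used by Waterman and Lindsay (1996) and Bonhomme, Jochmans and Weidner (2024). They project onto it using the known likelihood. We use it only in proofs.

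### 4.1 Limitations: Exponential Families and Concentrated Indices

Our first limitation, proved in Appendix C, concerns existence.

**Proposition 4.** *In an indexed PLR model, if $W_k$ has empty interior, then $\mathcal O$ is empty for the library (3).*

For example, if $dP_v\propto e^{\xi(v)t}dP_0$ with $\xi'\ne0$, then $\partial_v\varphi_v=\xi'(v)(\tilde\varphi_v-g(v)\varphi_v)$, so $W_2$ has empty interior. The Gaussian location family of MSZ is one such case.

The next two results, proved in Appendix D, apply to all estimators. In both, $X$ is uniform on $[0,1]^2$, $Y\in\{-1,1\}$ and $|\theta_0|\le1$.

**Proposition 5.** *Let $T$ take $k+1$ values $t_0,\dots,t_k$, with smooth probability vector $\mathbf p(v)$ satisfying $\det[\mathbf p,\mathbf p',\dots,\mathbf p^{(k)}]\ne0$ on $[0,1]$. Fix $\hat h(x)=(0,g(x_1),x_1)$. Consider all PLR laws with this treatment family, with $\pi_0(X)=v_0(X)$ uniform, and with $\|\hat h-h_0\|_\infty\le\delta$. There is $c_0>0$ such that, for all small $\delta$ and all $n$, every estimator errs by at least $c_0\delta^{k+1}$ with probability at least $1/3$ under one of these laws.*

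Take $t_l=l^k$ and $\mathbf p_l(v)\propto e^{lv}$. The derivatives of $\mathbf p$ up to order $j$ span the vectors $(R(l)\mathbf p_l)_l$ with $R$ a polynomial of degree at most $j$. Hence the determinant is nonzero and $W_k=[0,1]$. Theorem 7 below therefore applies to this family, and the exponent $1/(2k+2)$ in Theorem 1 is sharp.

The second result identifies a cost that arises only because the moment is unknown.

**Theorem 6.** *Let $T\in\{-1,0,1\}$ have conditional probabilities*
$$\mathbf p^+(v)=\tfrac13(1,\,1-v,\,1+v)\qquad\text{or}\qquad\mathbf p^-(v)=\tfrac13(1+v,\,1-v,\,1)$$
*at $v=v_0(X)$. Let $\pi_0=v_0+\frac12$, $\hat h=(0,0,\frac12)$ and $\|\hat h-h_0\|_\infty\le\delta\le\frac14$. Each family has a non-degenerate moment that is orthogonal to every order. Nevertheless, for every $n$, every estimator errs by at least $\delta^2/8$ with probability at least $1/3$ under some PLR law from one of the two families.*

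With $\delta=n^{-1/5}$ and $k=2$, every part of Assumption 1 except spread holds, yet $\sqrt n$-consistency is impossible.

### 4.2 Power: Unknown Treatment Families

The converse of Proposition 4 is also proved in Appendix C.

**Theorem 7.** *In an indexed PLR model, suppose that $W_k$ has nonempty interior and that $\hat q,\hat g,\hat\pi$ converge in $L^{k+1}$ at rate $o_P(n^{-1/(2k+2)})$. Then the library (3) satisfies Assumption 1, so $\hat\theta$ is $\sqrt n$-consistent. If $\theta_0$ and the law of $(v_0(X),T,\epsilon)$ do not depend on $n$, then Theorem 1(b) applies as well.*

The condition on $W_k$ holds widely, as we show in Appendix E.

**Corollary 8.** *The set $W_k$ has nonempty interior in each of the following cases.*

(a) *$k=2$, $r_0=1$, and the $P_v$ are not all of the form $dP_v\propto e^{\xi(v)t}dP_0$.*

(b) *$r_0=1$, $T$ takes $k+1$ values, and $\det[(t_l\mathbf p_l)_l,\mathbf p,\dots,\mathbf p^{(k-1)}]\ne0$ at some $v$.*

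(c) *$P_v$ is the law of $g(v)+\sigma(v)\zeta$, where $g$ and $\sigma>0$ are smooth and $\zeta$ is standardized with all moments finite, and one of the following holds:*

- *$k=2$, and $\zeta$ is neither Gaussian nor an affine image of a gamma variable;*
- *$k$ is arbitrary, and $\zeta$ is a finite mixture of at least two distinct Gaussian laws, point masses included;*
- *$k$ is arbitrary, and the characteristic function of $\zeta$ solves no nonzero homogeneous linear differential equation with polynomial coefficients.*

Percentage discounts from a finite menu fall under (c), with $\sigma$ proportional to $g$. A first-stage rate $n^{-a}$ then suffices for any $a>0$, on choosing $2k+2>1/a$. The analyst need not know the menu, its probabilities, or even that the discounts are proportional.

**Remark (Unbounded index).** If $r_0=r$ and $\Phi$ is the identity, the index structure is needed only on the event $\pi_0(X)\in[0,1]^r$. One multiplies $\kappa$ by a smooth $\chi_0$ that is positive exactly on the open cube, and stratifies on the projection of $\hat\pi$ onto the cube. See Appendix C.

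**Remark (Independent noise).** The setting of Jin, Mackey and Syrgkanis (2025) corresponds to a constant index, so spread is automatic. Use the library $(Y-q-\theta(T-g))\phi(T-g)$, and let $\varphi$ be the characteristic function of $\eta$. The $\Gamma_\alpha$ are multiples of $(i\omega)^j\varphi$ with $j<k$, and $J=i\varphi'$. Thus $\mathcal O$ is nonempty unless $\varphi$ is the exponential of a polynomial. The only such characteristic functions are Gaussian (Marcinkiewicz, 1939).

### 4.3 Application to Sparse Linear Nuisance Functions

Suppose that $q_0$ and $g_0$ are $s_0$-sparse linear functions of $p$ covariates, and that $g_0$ serves as the index. If the first stage attains the usual Lasso error $O_P(\sqrt{s_0\log p/n})$ in $L^{k+1}$, the rate condition of Theorem 7 holds when
$$s_0=o\big(n^{k/(k+1)}/\log p\big).$$
MSZ obtained the case $k=2$ for independent noise. Here the whole noise distribution may vary with the baseline price in an unknown way.

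## 5 Conclusion

When the sensitivity of a moment library varies smoothly along a well-spread index, a higher-order orthogonal moment can be learned at no cost in the first-stage rate. This brings rates slower than $n^{-1/4}$ to partially linear models with unknown, covariate-dependent treatment noise. Our results are asymptotic, and we report no experiments. We have not tried to minimize the smoothness order $s$, and we leave a data-driven choice of $k$ open.

## A Proof of Theorem 1

Write $U_i=\pi_0(X_i)$, $m_{0i}=m(Z_i,\theta_0,h_0(X_i))$, $B_i=B(Z_i)$ and $\Gamma_0=0$. Put
$$\Delta_i=\hat h_i-h_0(X_i),\qquad\delta_i=\Delta_i\,\mathbb I\{\|\Delta_i\|\le1\},\qquad\Lambda_i=\sum_l|\delta_{il}|^{1/w_l}.$$
The number of strata is at most $N=Kb^{-r}=O(1/\tau)$. The operator $\Pi$ is a contraction in every $\|\cdot\|_{n,p}$.

For a given fold, let $\mathcal F$ be generated by its covariates, its fitted functions and the other folds. Given $\mathcal F$, its strata and its $\Delta_i$ are fixed, and its observations are independent with laws $\mathcal L(Z\mid X=X_i)$. We compute conditional moments one fold at a time, apply the conditional Markov inequality, and add the $K$ bounds.

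We also use the Marcinkiewicz–Zygmund inequality: independent centered Hilbert-valued variables satisfy
$$\mathbb E\Big\|\sum_i\xi_i\Big\|^p\le C_p\,\mathbb E\Big(\sum_i\|\xi_i\|^2\Big)^{p/2},\qquad p\ge1.\tag{4}$$

Assumption 1.5 gives $\mathbb E_n\Lambda_i=o_P(n^{-1/2})$. Since $|\delta_i^\beta|\le\Lambda_i^{w\cdot\beta}$ and $1/w_l\le k+1$,
$$\|\delta^\beta\|_{n,1/(w\cdot\beta)}=o_P(n^{-w\cdot\beta/2})\quad(\beta\in S'),\qquad\|\delta\|_{n,2}=o_P(\tau).\tag{5}$$

### A.1 Expansion of the Library

**Lemma 9.** *Let parts 1, 4 and 5 of Assumption 1 hold, and let $\theta$ be any random vector with $\theta-\theta_0=o_P(1)$. For $\alpha\in S$,*
$$\hat m_i^\alpha(\theta)=\sum_{\beta:\,\alpha+\beta\in S}\Gamma_{\alpha+\beta}(U_i)\frac{\delta_i^\beta}{\beta!}+e_i^\alpha+R_i^\alpha,\tag{6}$$
*and the following hold:*

(i) $\|R^\alpha\|_{n,p_\alpha}=o_P(n^{-1/(2p_\alpha)})+O_P(\|\theta-\theta_0\|)$;

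(ii) $\|\Pi e^\alpha\|_{n,p_\alpha}=o_P(n^{-1/(2p_\alpha)})$ *for* $\alpha\in S'$;

(iii) $\mathbb E_ne_i^0=\mathbb E_nm_{0i}+o_P(n^{-1/2})$;

(iv) $\hat J(\theta)-J=o_P(1)$ *and* $\mathbb E_n[\hat m_i^0(\theta)\otimes\hat m_i^0(\theta)]-V=o_P(1)$;

(v) $\mathbb E_n\hat m_i^0(\theta)=\mathbb E_n\hat m_i^0(\theta_0)+\hat J(\theta)(\theta-\theta_0)+O_P(\|\theta-\theta_0\|^2)+o_P(n^{-1/2})$.

*Proof.* Let $e_i^\alpha$ be $D^\alpha m(Z_i,\theta_0,h_0(X_i)+\delta_i)$ minus its mean given $\mathcal F$, and let (6) define $R_i^\alpha$.

(i) The remainder has three parts. First, replacing $\Delta_i$ by $\delta_i$ changes $\hat m_i^\alpha(\theta)$ by at most
$$2B_i\|\Delta_i\|^{c/p_\alpha}\,\mathbb I\{\|\Delta_i\|>1\}.\tag{7}$$
The average $p_\alpha$-th power of (7) is $o_P(n^{-1/2})$ by Assumptions 1.4 and 1.5. Second, replacing $\theta$ by $\theta_0$ costs at most $CB_i\|\theta-\theta_0\|$.

Third, expand in $\delta_i$ to order $k-|\alpha|$ and take the mean given $\mathcal F$. The terms absent from (6), including the Taylor remainder, are bounded by constant multiples of finitely many $|\delta_i^\beta|$ with $\alpha+\beta\notin S$. Such $\beta$ satisfy $w\cdot\beta\ge1/p_\alpha$. As $\Lambda_i\le\ell$, these terms are at most $C\Lambda_i^{1/p_\alpha}$, which proves (i).

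(ii) Let $2\le p\le\bar p$. By (4), the mean of $e_i^\alpha$ over a stratum of size $n'$ has conditional $p$-th moment at most $C(n')^{-p/2}\le C/n'$. Hence $\|\Pi e^\alpha\|_{n,p}^p=O_P(N/n)$.

If $p_\alpha\ge2$, this suffices because $N=O(n^{1/4})$. If $p_\alpha<2$, use $p=2$ to obtain the bound $O_P(\sqrt{N/n})=O_P(\tau^{k+1/2})$. This suffices because $1/p_\alpha\le k/(k+1)$, so that $\tau^k\le n^{-1/(2p_\alpha)}$.

(iii) Given $\mathcal F$, the differences $e_i^0-m_{0i}$ in a fold are independent and centered, with second moments at most $C\|\delta_i\|^2$. Now use (5).

(iv) As in (7), replacing $\Delta_i$ by $\delta_i$ changes $m$ and $\nabla_\theta m$ by $o_P(n^{-1/2})$ in $\|\cdot\|_{n,1}$. Since $\|x\|_{n,2}\le\sqrt n\|x\|_{n,1}$, the change is $o_P(1)$ in $\|\cdot\|_{n,2}$. Moving on to the true parameters costs at most $CB_i(\|\delta_i\|+\|\theta-\theta_0\|)$, which is also $o_P(1)$ in that norm. At the true parameters, (4) with $p=3/2$ gives the law of large numbers, because $\mathbb EB^3$ is bounded.

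(v) Make the same replacement and apply Taylor's theorem in $\theta$. ∎

### A.2 Strata Detect Smooth Functions

**Lemma 10.** *Let parts 2 and 5 of Assumption 1 hold. There is a constant $C'$ such that, with probability tending to one, simultaneously for all real $G\in C^s(\mathbb R^r)$ and $p\in[1,\bar p]$,*
$$\|G(U)\|_{n,p}+\|G\|_{L^1(\nu)}\le C'\big(\|\Pi G(U)\|_{n,p}+n^{-1/2}\|G\|_{C^s}\big).$$

*Proof.* Let $L$ be the Lipschitz constant of $G$ on the support of $\nu$. Let $\tilde G$ be an $L$-Lipschitz extension of this restriction to $\mathbb R^r$. Let $u_i$ be the center of the cube containing $\hat\pi_i$. Since $\tilde G(u_i)$ is constant on strata,
$$\|G(U)-\Pi G(U)\|_{n,p}\le2\|G(U)-\tilde G(u)\|_{n,p}\le2L\big(\|\hat\pi-U\|_{n,\bar p}+\sqrt r\,b\big).$$
The index errors are bounded and $\bar p\ge k+1$. Assumption 1.5 therefore gives $\|\hat\pi-U\|_{n,\bar p}=o_P(n^{-1/(2\bar p)})=o_P(b)$.

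Let $\nu_n$ be the empirical law of the $U_i$. Moving all mass to cube centers shows that
$$\big|\|G\|_{L^1(\nu)}-\|G(U)\|_{n,1}\big|\le\sqrt r\,L\Big(b+\sum_{\text{cubes }R}|\nu_n(R)-\nu(R)|\Big).$$
The sum has mean at most $\sqrt{b^{-r}/n}=O(n^{-3/8})=o(b)$.

Thus there is a constant $C_1$, and an event of probability tending to one that does not depend on $G$ or $p$, on which
$$\|G(U)-\Pi G(U)\|_{n,p}\le C_1bL,\qquad\|G\|_{L^1(\nu)}\le\|G(U)\|_{n,1}+C_1bL.\tag{8}$$

Apply Definition 2 with $\rho^{r+1}=4CC_1b$, which is at most $1$ for large $n$. Since $b^{(s+r)/(r+1)}\le b^{\bar pr}\le n^{-1/2}$,
$$C_1bL\le\tfrac14\|G\|_{L^1(\nu)}+C_2n^{-1/2}\|G\|_{C^s}.$$
Insert the second bound of (8) and rearrange:
$$C_1bL\le\tfrac13\|G(U)\|_{n,p}+\tfrac43C_2n^{-1/2}\|G\|_{C^s}.$$
The first bound of (8) now yields
$$\|G(U)\|_{n,p}\le\tfrac32\|\Pi G(U)\|_{n,p}+2C_2n^{-1/2}\|G\|_{C^s}.$$
The second bound of (8) then controls $\|G\|_{L^1(\nu)}$. ∎

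### A.3 Feasible Combinations Have Small Bias

Define
$$F(A)=\|AJ-I\|+\sum_{\alpha\in S'}\int\|A\Gamma_\alpha\|\,d\nu.$$
This function is convex and continuous, and $\mathcal O=\{F=0\}$.

**Lemma 11.** *Let parts 1, 2, 4 and 5 of Assumption 1 hold. Suppose round $j\le k$ starts from $\theta=\theta_0+o_P(\tau^j)$. For each $M$, uniformly over feasible $A$ with $\|A\|\le M$,*
$$F(A)=o_P(1),\qquad A\,\mathbb E_n\hat m_i^0(\theta_0)=A\,\mathbb E_nm_{0i}+o_P(\tau^{j+1}).$$

*Proof.* We first show, by downward induction on $|\alpha|$, that uniformly in $A$,
$$\|A\Gamma_\alpha(U)\|_{n,p_\alpha}=O_P(\tau_{\alpha,j}),\qquad\alpha\in S'.\tag{9}$$
Apply $\Pi A$ to (6). Use feasibility, Lemma 9(i)–(ii), and Hölder's inequality with $1/p_\alpha=1/p_{\alpha+\beta}+w\cdot\beta$. This gives
$$\|\Pi A\Gamma_\alpha(U)\|_{n,p_\alpha}\le(1+o_P(1))\tau_{\alpha,j}+\sum_{\beta\ne0:\,\alpha+\beta\in S}\|A\Gamma_{\alpha+\beta}(U)\|_{n,p_{\alpha+\beta}}\|\delta^\beta\|_{n,1/(w\cdot\beta)}.$$
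The sum is empty when $|\alpha|=k$. Otherwise it is $o_P(\tau_{\alpha,j})$, by the induction hypothesis, (5), and the inequality $\tau_{\alpha+\beta,j}\,n^{-w\cdot\beta/2}\le\tau_{\alpha,j}$.

Apply Lemma 10 to each coordinate of $A\Gamma_\alpha$, whose $C^s$ norm is at most $CM$. This proves (9), and also $\int\|A\Gamma_\alpha\|\,d\nu=O_P(\tau_{\alpha,j})$. Since $AJ-I=A(J-\hat J(\theta))$, we obtain $F(A)=o_P(1)$.

Next, average (6) with $\alpha=0$ and $\theta=\theta_0$. By Lemma 9(i) and (iii),
$$A\,\mathbb E_n\hat m_i^0(\theta_0)-A\,\mathbb E_nm_{0i}=\sum_{\beta\in S'}\frac{\mathbb E_n[A\Gamma_\beta(U_i)\delta_i^\beta]}{\beta!}+o_P(n^{-1/2}).$$
By Hölder's inequality, (5) and (9), each summand is
$$o_P\big(\tau_{\beta,j}\,n^{-w\cdot\beta/2}\big)=o_P(n^{-1/2}+\tau^{j+1})=o_P(\tau^{j+1}).\qquad∎$$

### A.4 Completion of the Proof

**Part (a).** Suppose round $j$ starts from $\theta=\theta_0+o_P(\tau^j)$, as the first round does. Take any deterministic bounded sequence $A\in\mathcal O$. It annihilates every $\Gamma_\alpha(U_i)$, so Lemma 9 gives $\|\Pi A\hat m^\alpha(\theta)\|_{n,p_\alpha}=o_P(\tau_{\alpha,j})$. Consequently
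$$(A\hat J(\theta))^{-1}A=A+o_P(1)$$
is feasible with probability tending to one.

Taking $A=A^\circ$ shows that the optimal value of (2) is bounded by a constant with probability tending to one. Because $\lambda>0$, so is $\|\hat A\|$. The constraint $\hat A\hat J(\theta)=I$, Lemma 9(v) and Lemma 11 now give
$$\theta^{(j)}-\theta_0=-\hat A\,\mathbb E_nm_{0i}+o_P(\tau^{j+1}).\tag{10}$$
Here $\mathbb E_nm_{0i}=O_P(n^{-1/2})=O_P(\tau^{k+1})$. For $j<k$, (10) supplies the hypothesis for the next round. For $j=k$, it proves (a).

**Part (b).** The functional $\mathcal Q(A)=\operatorname{tr}(AVA^*)+\lambda\|A\|^2$ is the square of an equivalent Hilbert norm. It therefore has a unique minimizer $A_\lambda$ on the closed affine set $\mathcal O$. Comparing $\hat A$ with $(A_\lambda\hat J(\theta))^{-1}A_\lambda$, and using Lemmas 9(iv) and 11, we find
$$\mathcal Q(\hat A)\le\mathcal Q(A_\lambda)+o_P(1),\qquad F(\hat A)=o_P(1).$$

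Consider a deterministic sequence with $\limsup\mathcal Q(A_n)\le\mathcal Q(A_\lambda)$ and $F(A_n)\to0$. It is bounded. Both functionals are weakly lower semicontinuous, so its only weak cluster point is $A_\lambda$, and $\mathcal Q(A_n)\to\mathcal Q(A_\lambda)$. Weak convergence together with convergence of norms implies $A_n\to A_\lambda$. Passing to almost surely convergent subsequences shows that $\hat A\xrightarrow{p}A_\lambda$.

By (10),
$$\sqrt n(\hat\theta-\theta_0)=-\sqrt n\,\mathbb E_nA_\lambda m_{0i}+o_P(1).$$
Lyapunov's theorem gives the normal limit, and Lemma 9(iv) gives $\hat\Sigma\xrightarrow{p}\Sigma$.

Finally, let $A\in\mathcal O$. Then $A_\lambda+H(A-A_\lambda)\in\mathcal O$ for every $d\times d$ matrix $H$. Optimality forces $A_\lambda(V+\lambda I)(A-A_\lambda)^*=0$. Hence
$$A(V+\lambda I)A^*\succeq A_\lambda(V+\lambda I)A_\lambda^*\succeq\Sigma.$$

**Part (c).** The function $F$ attains its minimum on the weakly compact ball of radius $M$. This minimum is positive when $\mathcal O$ is empty. Apply Lemma 11 with $j=1$. ∎

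## B Proofs of Lemmas 2 and 3

**Lemma 2.** Put $f=G\circ\Phi_j$. Then $\|f\|_{C^s}\le C\|G\|_{C^s}$ and $\int|f|\le\|G\|_{L^1(\nu)}/c_0$. Given $x\in[0,1]^{r_j}$, choose a subcube $R\ni x$ of side $\rho$. Let $P$ be the Taylor polynomial of $f$ at $x$ of degree $s-1$. Equivalence of norms on polynomials and rescaling give
$$|f(x)|+\rho\|\nabla f(x)\|\le C\rho^{-r_j}\int_R|P|\le C\big(\rho^{-r}\|G\|_{L^1(\nu)}+\rho^s\|G\|_{C^s}\big).$$
Thus $|f|$ and $\|\nabla f\|$ both obey the bound in Definition 2. For two points of $\mathcal U$ within distance $c_0$, use the gradient bound in a common chart. For other pairs, bound the difference quotient by $2\sup_{\mathcal U}|G|/c_0$. ∎

**Lemma 3.** Lemma 9 and (5) give $\mathbb E_n\hat m_i^0(\theta_0)=o_P(\tau)$. At a consistent root $\theta$, Lemma 9(iv)–(v) then yields $(A_0J+o_P(1))(\theta-\theta_0)=o_P(\tau)$. ∎

## C Proofs of Proposition 4 and Theorem 7

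The space $\mathbb H$ is the $\mathbb F$-valued Sobolev space. It contains every smooth compactly supported $a:\mathbb R^r\to\mathbb F$, and $\langle a,\kappa(u)\otimes f\rangle=\langle a(u),f\rangle$. The map $\kappa$ has bounded continuous derivatives up to order $s+k$.

By the tubular neighborhood theorem, $\Phi$ has a smooth left inverse $\Psi$ on a neighborhood of $\Phi(Q)$. Fix a smooth cutoff $\chi$, supported in a small enough such neighborhood and equal to $1$ near $\Phi(Q)$.

**Conditions other than existence.** The scalar factor in (3) equals
$$\epsilon+(\theta_0-\theta)\eta-(q-q_0)+\theta(g-g_0).$$
Assumption 1.4 therefore holds with $B=C(1+|\epsilon|+|\eta|)$ and $c=k+1$. Assumption 1.5 follows from the assumed rates, and Lemma 2 gives spread. Also,
$$\mathbb E[m(Z,\theta_0,(q,g,u))\mid X]=\big(q_0-q+\theta_0(g-g_0)\big)\,\kappa(u)\otimes\varphi_{v_0(X)}.$$
The only nonzero $\Gamma_\alpha$ involve exactly one derivative in $q$ or $g$. They equal $-1$ or $\theta_0$ times $\partial^\beta\kappa(u)\otimes\chi(u)\varphi_{\Psi(u)}$, with $|\beta|\le k-1$. This verifies Assumption 1.1.

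Writing $\Delta_q,\Delta_g$ for the first-stage errors, the pilot has error
$$\frac{\mathbb E_n[(\epsilon-\Delta_q+\theta_0\Delta_g)(\eta-\Delta_g)]}{\mathbb E_n(\eta-\Delta_g)^2}.$$
The denominator tends to $\mathbb E\eta^2>0$. By (4) with $p=3/2$, $\mathbb E_n\epsilon\eta=O_P(n^{-1/3})=o_P(\tau)$. The other terms are $o_P(\tau)$ by Cauchy–Schwarz.

**Orthogonal elements.** By the formula for $\Gamma_\alpha$ and continuity, $\langle a,m\rangle$ is $k$-orthogonal exactly when
$$\langle\partial^\beta a(\Phi(v)),\varphi_v\rangle=0\qquad(v\in Q,\ |\beta|\le k-1).\tag{11}$$
In that case
$$\langle a,J\rangle=-\mathbb E\,\langle a(\pi_0(X)),\tilde\varphi_{v_0(X)}\rangle.\tag{12}$$

**Proposition 4.** Under (11), Taylor's theorem gives $\langle a(\Phi(v')),\varphi_v\rangle=O(\|v-v'\|^k)$, uniformly on $Q^2$. Viewing this as a function of $v$, we see that $a(\Phi(v'))$ is orthogonal to $\partial^\beta\varphi_{v'}$ for $|\beta|\le k-1$. Hence $\langle a(\Phi(v')),\tilde\varphi_{v'}\rangle=0$ off $W_k$. If $W_k$ has empty interior, continuity extends this to $Q$, and (12) vanishes. ∎

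**Theorem 7.** Let $E_v$ be the span in the definition of $W_k$. Choose an open ball inside $W_k$ on which $\dim E_v$ takes its largest value over the interior of $W_k$. On this ball the projection $P_v^\perp$ onto $E_v^\perp$ is smooth. For a nonzero smooth bump $\chi_1\ge0$ supported in the ball, set
$$a_1(v)=\chi_1(v)P_v^\perp\tilde\varphi_v,\qquad a(u)=\chi(u)\,a_1(\Psi(u)).$$
Expanding $\varphi_v$ about $v'$ gives $\langle a_1(v'),\varphi_v\rangle=O(\|v-v'\|^k)$. Taking $v'=\Psi(u)$ gives $\langle a(u),\varphi_v\rangle=O(\|u-\Phi(v)\|^k)$, which implies (11). By (12),
$$\langle a,J\rangle=-\mathbb E\big[\chi_1(v_0)\|P_{v_0}^\perp\tilde\varphi_{v_0}\|^2\big]<0.$$
Thus $a/\langle a,J\rangle$ defines an element of $\mathcal O$ that does not depend on $n$. This completes Assumption 1. The additional hypothesis of the theorem makes the problem stable. ∎

For the remark on unbounded indices, replace $\kappa$ by $\chi_0\kappa$. Every $\Gamma_\alpha$ then vanishes outside the open cube, so $\Gamma_\alpha(\pi_0)$ is unchanged when $\pi_0$ is projected onto the cube. Lemma 2 applies to the projected index. The function $a$ above has compact support in the open cube, and $a/\chi_0$ takes its place.

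## D Proofs of Proposition 5 and Theorem 6

We use a mixture argument in the style of Robins et al. (2009) and Balakrishnan et al. (2023). Jin, Mackey and Syrgkanis (2025) give a bound of this type for binary treatments.

Divide the range of $X_2$ into $2n^2$ equal strips, and give the strips independent uniform labels from a finite set. Under each of two hypotheses, let the law of $(T,Y)$ given $X$ depend on $X_1$ and the label of the strip. Suppose these conditional laws agree across hypotheses after averaging over the label.

The two mixtures of $n$-sample laws then coincide on the event that all observations fall in different strips. Their total variation distance is at most $1/4$. Hence, under some hypothesis and labeling, any estimator errs by at least half the difference in $\theta_0$ with probability at least $1/3$.

**Proposition 5.** Divide $[0,1)$ into $M=\lceil C_1/\delta\rceil$ equal intervals. Partition each interval into groups $v^0<\dots<v^k$ with spacing $1/((k+1)M)$. On each group, define $f$ by
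$$\sum_{j=0}^kf(v^j)\,\mathbf p_l(v^j)=-t_l\sum_{j=0}^k\mathbf p_l(v^j),\qquad l=0,\dots,k.\tag{13}$$
The divided differences $\mathbf p[v^0,\dots,v^j]$ equal $\mathbf p^{(j)}(v^0)/j!+O(\delta)$, uniformly over groups. For small $\delta$, they form a basis with uniformly bounded inverse. Each is a combination of the $\mathbf p(v^i)$ with coefficients $O(\delta^{-k})$. Thus (13) has a unique solution, and $|f|\le C\delta^{-k}$.

Labels lie in $\{0,\dots,k\}$. Let $v_0(X)$ be $X_1$ shifted cyclically within its group by the label. For every labeling, $v_0(X)$ is uniform. For large $C_1$, the error in $(g_0,\pi_0)$ is at most $\delta/2$. Set
$$\mathbb E[Y\mid T,X]=\theta_0\big(T+f(v_0(X))\big),\qquad\theta_0\in\{0,\,2c_0\delta^{k+1}\}.$$
For small $c_0$ this is at most $\delta/2$ in absolute value, so all these laws belong to the class. By (13), the label-averaged probability of $(T,Y)=(t_l,y)$ is $\sum_j\mathbf p_l(v^j)/(2k+2)$ under both hypotheses. ∎

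**Theorem 6.** Under $\mathbf p^\pm$, the instrument $\psi(T)=\mathbb I\{T=\mp1\}-\frac13$ has conditional mean zero. Hence $(Y-q-\theta(T-g))\psi(T)$ is orthogonal to every order. It is non-degenerate because $\mathbb E[T\psi(T)\mid X]=\mp(3+v_0(X))/9$.

For the lower bound, take labels $\xi\in\{-1,1\}$ and set $v_0(X)=f_0(X)=\xi\delta/2$. Under $\mathbf p^\pm$, let $\theta_0=\mp\delta^2/8$. Then $g_0=\pm v_0/3$ and $\|\hat h-h_0\|_\infty\le\delta$. After averaging over $\xi$, the treatment is uniform under both hypotheses, and under both,
$$\big(\mathbb E[Y\,\mathbb I\{T=t\}\mid X]\big)_{t=-1,0,1}=\frac{\delta^2}{24}(1,-2,1).$$
Since $Y$ is binary, the averaged laws agree. ∎

## E Proof of Corollary 8

**(a)** Suppose $W_2$ has empty interior. The function $d_v=\tilde\varphi_v-g(v)\varphi_v$ is nonzero because $P_v$ has positive variance. For a dense set of $v$, it is a combination of $\varphi_v$ and $\partial_v\varphi_v$. Evaluating at $\omega=0$ shows that the coefficient of $\varphi_v$ is zero. Therefore
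$$\partial_v\varphi_v=y(v)\,d_v,\qquad y(v)=\langle\partial_v\varphi_v,d_v\rangle/\|d_v\|^2.$$
By continuity this holds for all $v$. Integrating and using uniqueness of Fourier transforms gives the identity of signed measures
$$P_v(dt)=P_0(dt)+\int_0^vy(u)\,(t-g(u))\,P_u(dt)\,du.$$
On each bounded interval of $t$, Gronwall's inequality in total variation shows that this equation has only one bounded solution. That solution is
$$P_v(dt)=\exp\Big(\int_0^vy(u)(t-g(u))\,du\Big)P_0(dt).$$
Every $P_v$ is thus an exponential tilt of $P_0$, contrary to hypothesis.

**(b)** The vectors $\phi(t_l)$ are linearly independent. So $W_k$ contains the relatively open set on which the determinant is nonzero.

**(c)** Let $\varphi$ be the characteristic function of $\zeta$, so that $\varphi_v(\omega)=e^{i\omega g(v)}\varphi(\sigma(v)\omega)$. Suppose some $v$ lies outside $W_k$. The chain rule, followed by rescaling $\omega$, gives real numbers $x_{jl}$ with
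$$-i\varphi'(\omega)=\sum_{j+l\le k-1}x_{jl}\,(i\omega)^j\omega^l\varphi^{(l)}(\omega).\tag{14}$$
We exclude (14) in each of the three cases.

If $k=2$, evaluating (14) and its derivative at zero gives $x_{00}=0$ and $x_{10}=1$. Thus $\varphi'=-\omega\varphi/(1-ix\omega)$, where $x=x_{01}$. If $x=0$, then $\zeta$ is Gaussian. Otherwise $\zeta$ has the law of $x(G-x^{-2})$, where $G$ is gamma with shape $x^{-2}$ and unit scale.

For a finite mixture, $\varphi$ is a positive combination of distinct functions $\exp(i\mu\omega-\varsigma^2\omega^2/2)$ with $\varsigma\ge0$. These are linearly independent over the polynomials, so each solves (14) separately. Comparing the terms of orders $0$ and $1$ in $\omega$ gives $\mu=x_{00}$ and $\varsigma^2=x_{10}+x_{01}x_{00}$. There can therefore be only one component.

Finally, after moving all terms of (14) to the left, the coefficient of $\varphi'$ equals $-i$ at zero. So (14) is a nonzero homogeneous linear differential equation with polynomial coefficients, which the third case rules out. ∎
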